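# The exact restricted isometry threshold of fixed-order graph Volterra models with bipolar inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph Volterra models describe interactions among groups of nodes, and their sparse kernels can be recovered when the regression matrix has the restricted isometry property (RIP). Yang, Coutino, Leus and Giannakis showed that, for a second-order model on $N$ nodes with independent uniform $\pm1$ inputs, $O(\delta^{-2}s^2\log N)$ samples give RIP of order $s$ with constant $\delta$. This paper determines the sample complexity for the same inputs, including its leading constant. For any dictionary of $L$ distinct multilinear monomials of bounded order and any fixed $\delta\in(0,1)$, the RIP has a sharp threshold at
$$T=\frac{2s\log(L/s)}{\delta-\log(1+\delta)}$$
samples, as $s$ and $L/s$ tend to infinity. More precisely, if $2s\log(L/s)/T\to\kappa<\infty$, the extreme sparse eigenvalues converge in probability to the two roots of $\lambda-1-\log\lambda=\kappa$. The limits depend neither on the order of the model nor on how its monomials overlap.

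**Keywords:** Volterra series, Higher-order interactions, Restricted isometry property, Sharp threshold

## 1 Introduction

Many networked systems are shaped by groups of nodes acting together. The autoregressive graph Volterra model (AGVM) of Yang, Coutino, Leus and Giannakis [1] assigns a kernel coefficient to each candidate group. There are many candidates and usually few active ones, so the practical question is how many observations identify a sparse kernel.

The restricted isometry property (RIP) is a standard way to answer it. For multilinear and Volterra regression, this approach goes back to [2, 3]. Theorem 4 of [1] treats the second-order AGVM with independent bipolar inputs. For $\gamma\in(0,1)$, it gives RIP of order $s$ and constant $\delta$ from
$$T\ge \frac{8s^2\log N}{(1-\gamma)\delta^2} \tag{1}$$
samples, with failure probability at most $\exp(-\gamma\delta^2T/(2s^2))$.

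Better dependence on $s$ follows from the theory of bounded orthonormal systems [4–6], which gives $O(\delta^{-2}s\log^2(s/\delta)\log L)$ samples for $L$ regressors. For subsampled flat orthogonal matrices with $L$ columns, Burstein, Iosevich and Krause [7] recently reached order $s\log(2s)\log(2eL/s)$ at fixed $\delta$. The factor $\log s$ cannot be removed for Hadamard matrices [8], so a sharp answer for Volterra models must use their bounded order. Small-ball methods [9, 10] prove recovery under weak moment assumptions, but they bypass the RIP.

Precise constants have been studied mainly for matrices with independent entries. Gaussian upper bounds appear in [11, 12], and Cai, Jiang and Li [13] treat slowly growing $s$ with vanishing distortion. Closest to the present result, Dong, Jiang, Pham and Yao [14] obtain the threshold $2s\log L/(\delta-\log(1+\delta))$ for Gaussian matrices and fixed $s$. A Volterra matrix is quite different: all $L$ entries of a row are functions of $N$ signs, and the rows are not uniformly subgaussian.

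This work shows that bipolar Volterra matrices of bounded order nevertheless have a threshold of the Gaussian form, with $\log(L/s)$ in place of $\log L$, whenever $s\to\infty$ and $s=o(L)$. We prove both sufficiency and necessity, and we find the limits of both extreme sparse eigenvalues. As in [1, Theorem 4], the inputs are independent across nodes and time.

**Paper outline.** Section 2 sets up the regression problem. Section 3 describes the dependence created by higher-order interactions and how it is handled. Section 4 states the main results, and Sect. 5 applies them to kernel recovery. Section 6 concludes. The theorems are proved in the Appendix.

**Notation.** Logarithms are natural, and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a function on the uniform cube. The number of nonzero entries of $v$ is $\|v\|_0$, and $\|v\|_{[m]}$ is the Euclidean norm of its $m$ largest entries in magnitude. "With high probability" (w.h.p.) means with probability tending to one.

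## 2 Preliminaries

For $S\subseteq[N]$, let $\chi_S(x)=\prod_{i\in S}x_i$. Since $x_i^2=1$ for bipolar signals, a Volterra expansion with product interactions has the form
$$f_h(x)=\sum_{S\in\mathcal F}h_S\chi_S(x),$$
where the dictionary $\mathcal F$ lists the candidate groups. We make two assumptions.

**A. 1** The inputs $x(1),\dots,x(T)$ are independent and uniform on $\{-1,1\}^N$.

**A. 2** The dictionary $\mathcal F$ is deterministic and consists of $L$ distinct subsets of $[N]$, each of size at most $P$.

Let $\Phi\in\{-1,1\}^{T\times L}$ have entries $\chi_S(x(t))$, rows $\phi_t^\top$ and columns $\phi^S$. If $\mathcal F$ consists of all singletons and pairs, then $L=N(N+1)/2$ and $\Phi/\sqrt T$ is the matrix $\tilde X^\top$ of [1, Theorem 4]. Assumption A. 2 also permits higher orders, as well as candidates restricted to the edges or cliques of a known graph.

**Definition 1** Let $\mathcal S_s=\{h:\|h\|=1,\ \|h\|_0\le s\}$. The extreme sparse eigenvalues are
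$$\lambda_{\min}(s)=\min_{h\in\mathcal S_s}\frac{\|\Phi h\|^2}{T},\qquad \lambda_{\max}(s)=\max_{h\in\mathcal S_s}\frac{\|\Phi h\|^2}{T}.$$
The restricted isometry constant is $\delta_s=\max\{\lambda_{\max}(s)-1,\ 1-\lambda_{\min}(s)\}$.

The monomials are orthonormal, so $\|f_h\|=\|h\|$. We use Bonami's inequality [15, Chap. 9]: a polynomial $f$ of degree at most $P$ on the cube satisfies
$$(\mathbb E|f|^q)^{1/q}\le(q-1)^{P/2}\|f\|,\qquad q\ge2. \tag{2}$$

## 3 Dependence among higher-order interactions

For a Gaussian matrix, a fixed kernel is badly distorted with probability $e^{-cT}$, and a union bound over supports applies. Two second-order examples show what changes here.

*Cliques.* Put equal weights on the $s=\binom k2$ pairs among $k$ nodes. Then $f_h=\sqrt s$ with probability $2^{1-k}$. For $T\ge s\ge 2$, this single kernel satisfies $\|\Phi h\|^2\ge2T$ with probability at least $\exp(-O(T/\sqrt s))$, which is too large for the union bound.

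*Hubs.* The polynomial $(x_1+x_2)(x_3+\dots+x_{m+2})/\sqrt{2m}$ vanishes at least half of the time. Its limit law is a mixture of Gaussians with different variances.

Our proof shows that such kernels have correspondingly short descriptions. It has four ingredients.

1. A few exceptional rows are separated from the rest, as in covariance estimation [16]. Their energy is bounded with a sharp constant (Lemma 1), and energy spent on them shortens the description of the support (Lemma 2). The entropy potential in Lemma 1 comes from mirror descent [17]. Its use for the RIP, with sparse vectors represented by distributions of small relative entropy, appears in [7].

2. Once the hubs are fixed, a polynomial splits into an almost Gaussian part and a part determined by the terms touching boundedly many nodes, up to boundedly many coefficients (Lemma 3). This combines the energy increment of [18] with discrete Stein calculus [22]. Related decompositions appear in [19–21]. What we need in addition is the short description of the structured part.

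3. Monomials that differ only in their hubs form a group. A group of $r$ monomials can inflate a conditional variance by a factor $r$, but only one of its members has to be described. A weighted union bound balances the two effects (Proposition 1).

4. The matching bounds come from choosing columns greedily in independent blocks, in the spirit of [23].

## 4 The identifiability threshold

Put $\psi(\lambda)=\lambda-1-\log\lambda$. For $\kappa\ge0$, let $\lambda_-(\kappa)\le1\le\lambda_+(\kappa)$ be the positive solutions of $\psi(\lambda)=\kappa$. The first result locates both ends of the sparse spectrum.

**Theorem 1** *Fix $P$, and consider any sequence of models satisfying A. 1 and A. 2 along which*
$$s\to\infty,\qquad \frac Ls\to\infty,\qquad \frac{2s\log(L/s)}{T}\to\kappa\in[0,\infty).$$
*Then, in probability,*
$$\lambda_{\min}(s)\to\lambda_-(\kappa),\qquad\lambda_{\max}(s)\to\lambda_+(\kappa),\qquad\delta_s\to\lambda_+(\kappa)-1.$$

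*Proof* Given in Appendix A.5. □

No other relation between $s$ and $N$ is required. For the second-order AGVM, every growing sparsity $s=o(N^2)$ is covered, including kernels with far more active interactions than nodes.

Inverting the limit gives the number of samples needed for a prescribed distortion.

**Theorem 2** *Fix $P$ and $\delta,\varepsilon\in(0,1)$, and let*
$$T_*=\frac{2s\log(L/s)}{\delta-\log(1+\delta)}.$$
*There are $C_0,c_0>0$, depending only on $P,\delta,\varepsilon$, such that the following hold under A. 1 and A. 2 whenever $C_0\le s\le L/C_0$.*

*(i) If $T\ge(1+\varepsilon)T_*$, then $\Pr(\delta_s\le\delta)\ge1-\exp(-c_0T/s)$.*

*(ii) If $T\le(1-\varepsilon)T_*$, then $\Pr(\delta_s\le\delta)\le\varepsilon$.*

*Proof* Given in Appendix A.6. □

Compared with (1), the sample size is linear in $s$, and the exponent of the failure probability has order $T/s$ instead of $T/s^2$. Compared with the bounds of [4–7], there is no extra factor $\log s$. By part (ii), the leading constant cannot be lowered for any fixed $\delta$.

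**Remark 1** The order $P$ affects $C_0$ and $c_0$ but not $T_*$. The proof uses compactness and gives no explicit value of $C_0$. We make no claim about the sharp constant for bounded $s$ or for $s$ proportional to $L$.

## 5 Application to kernel recovery

Suppose that node $i$ has normalized responses $y_i=T^{-1/2}\Phi h_i+e_i$, where $\|h_i\|_0\le s$ and $\|e_i\|\le\sigma$. Let $\hat h_i$ minimize $\|h\|_1$ subject to $\|y_i-T^{-1/2}\Phi h\|\le\sigma$. Cai and Zhang [24] proved that $\delta_{2s}\le\delta<1/\sqrt2$ implies $\|\hat h_i-h_i\|\le C(\delta)\sigma$.

**Corollary 1** *Assume A. 1 and A. 2. There are $C_0,c_0>0$ depending only on $P$, and an absolute constant $C$, with the following property. If $C_0\le s\le L/C_0$ and $T\ge23.3\,s\log(L/s)$, then with probability at least $1-\exp(-c_0T/s)$, the bound $\|\hat h_i-h_i\|\le C\sigma$ holds simultaneously for all nodes, all $s$-sparse kernels and all admissible errors.*

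*Proof* Apply Theorem 2 with sparsity $2s$, with $\delta$ close to $1/\sqrt2$ and with $\varepsilon$ small, noting that $4/\psi(1+1/\sqrt2)<23.3$. □

The same numerical constant was found in [14] for Gaussian matrices and fixed sparsity. It is sufficient for recovery; we do not claim that it is necessary.

## 6 Conclusions

For Volterra dictionaries of bounded order with independent uniform bipolar inputs, we found the limits of both extreme sparse eigenvalues and the exact RIP threshold, in the regime $s\to\infty$, $s=o(L)$. To leading order, only the number of candidate interactions matters. The corresponding questions for growing order, for other input alphabets, and for inputs generated by the model's own feedback are not addressed here.

## Appendix

Write $\ell=\log(L/s)$. In A.1–A.5, the order $P$ is fixed, and asymptotic statements refer to sequences with
$$s\to\infty,\qquad\ell\to\infty,\qquad s\ell\le K_0T \tag{3}$$
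for a constant $K_0$. Constants may depend on $P$ and $K_0$. After discarding unused nodes we have $N\le PL$. Hence $s\log(1+\ell)=o(T)$ and $\log N=o(T)$.

### A.1 Small sets of rows

Let $\mathcal Y_n$ be the set of $y\in T^{-1/2}\mathbb Z^T$ with $\|y\|\le1$ and $\|y\|_0=n$. The nonzero numbers $Ty_t^2$ are positive integers with sum at most $T$. Therefore
$$|\mathcal Y_n|\le2^n\binom Tn^2\le(4T/n)^{2n},\qquad n\ge1. \tag{4}$$

**Lemma 1** *For each $\rho\in(0,1)$ there is $\gamma_0=\gamma_0(\rho,P)>0$ such that, for each $m\in[L]$, with probability at least $1-1/T$,*
$$\|\Phi^\top y\|_{[m]}\le(1+\rho)\sqrt{2m\log(8L/m)}+\rho\sqrt T$$
*for all $y$ with $\|y\|\le1$ and $\|y\|_0\le\gamma_0T$.*

*Proof* **A smooth potential.** Let $\mathcal P$ be the convex set of probability vectors $p$ on $\mathcal F\times\{+,-\}$ with $\|p\|\le2/\sqrt m$. Put $\mu(p)_S=p_{S,+}-p_{S,-}$, so that $\|\mu(p)\|\le2/\sqrt m$. Let $D(p)$ be the relative entropy with respect to the uniform distribution. By Jensen's inequality, $D(p)\le\log(2L\|p\|^2)\le d:=\log(8L/m)$. Define
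$$F(v)=\max_{p\in\mathcal P}\{\langle\mu(p),v\rangle-D(p)\},$$
so that $F(0)=0$. By Pinsker's inequality, $D$ is 1-strongly convex in $\|\cdot\|_1$. Hence the maximizer $p(v)$ is unique, and the objective at $p$ is at most $F(v)-\frac12\|p-p(v)\|_1^2$. It follows that
$$F(v+z)\le F(v)+\langle\mu(p(v)),z\rangle+\tfrac12\|z\|_\infty^2. \tag{5}$$
For $h\in\mathcal S_m$, put mass $|h_S|/\sqrt m$ on $(S,\operatorname{sign}h_S)$ and spread the remaining mass uniformly. This gives $p\in\mathcal P$ with $\mu(p)=h/\sqrt m$. Thus
$$\|v\|_{[m]}\le\sqrt m\,(F(v)+d). \tag{6}$$

**Adding rows one at a time.** Let $\nu=\sqrt{2d}$. For $y\in\mathcal Y_n$, list its support as $t_1,\dots,t_n$ by decreasing $|y_t|$, breaking ties by index. Start from $v_0=0$. At step $j$, compute
$$a_j=\sqrt m\,\langle\mu(p(\nu v_{j-1})),\phi_{t_j}\rangle.$$
If $|a_j|\le(T/j)^{1/4}$, accept the row and set $v_j=v_{j-1}+y_{t_j}\phi_{t_j}$. Otherwise reject it and set $v_j=v_{j-1}$.

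Fix a large integer $K$. Given the earlier rows, $a_j$ is a polynomial in $x(t_j)$ of degree at most $P$ and norm at most 2. By (2) with $q=16K$, the conditional probability of rejection is at most $C_K(n/T)^{4K}$. This is at most $(n/(8T))^{3K}$ if $n\le\gamma_0T$ and $\gamma_0$ is small. So the probability of at least $n/K$ rejections is at most $2^n(n/(8T))^{3n}$.

By (4), outside an event of probability at most $\sum_{n=1}^T(n/(16T))^n\le1/T$, every $y\in\mathcal Y_n$ with $1\le n\le\gamma_0T$ has fewer than $n/K$ rejections.

Work on this event. Each initial segment of $y$ is itself a grid vector and generates the same initial steps. Hence the $i$th rejection occurs after step $Ki$. The rejected part of $y$ therefore has squared norm at most $\sum_iy_{t_{Ki}}^2\le1/K$. For the accepted part, (5), (6) and Cauchy–Schwarz give
$$\|v_n\|_{[m]}\le\sqrt m\Big(\frac d\nu+\frac\nu2\Big)+\Big(\sum_{j\le n}\sqrt{T/j}\Big)^{1/2}\le\sqrt{2md}+\gamma_0^{1/4}\sqrt{2T}.$$

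Let $a_*$ be the supremum of $\|\Phi^\top y\|_{[m]}$ over all $y$ in the statement. Rounding such a $y$ toward zero to the grid moves it by at most $\sqrt{\gamma_0}$. Consequently
$$a_*\le\sqrt{2md}+\gamma_0^{1/4}\sqrt{2T}+(K^{-1/2}+\gamma_0^{1/2})a_*.$$
Choose $K$ large and then $\gamma_0$ small. □

For $y\in\mathbb R^T$, rank the sets $S\in\mathcal F$ by decreasing $|(\Phi^\top y)_S|$, with a fixed rule for ties. Define the description cost
$$c_y(S)=\log\max\{1,\operatorname{rank}(S)/s\}.$$
It depends only on $y$ and on the rows in the support of $y$. Since $\sum_Se^{-c_y(S)}\le s(1+\ell)$,
$$\sum_{\mathcal A\subseteq\mathcal F,\ |\mathcal A|\le s}\exp\Big(-\sum_{S\in\mathcal A}c_y(S)\Big)\le\sum_{j\le s}\frac{(s(1+\ell))^j}{j!}\le(e(1+\ell))^s=e^{o(T)}. \tag{7}$$

**Lemma 2** *For each $\varepsilon>0$ there is $\gamma_0>0$ such that, w.h.p.,*
$$\sum_{S\in\mathcal A}\Big[\tfrac12(\Phi^\top y)_S^2+c_y(S)\Big]\le s\ell+\varepsilon T$$
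*for all $\mathcal A\subseteq\mathcal F$ with $|\mathcal A|\le s$ and all $y$ with $\|y\|\le1$ and $\|y\|_0\le\gamma_0T$.*

*Proof* Fix a small $\alpha>0$ and let $m_i=\lceil\alpha se^{i\alpha\ell}\rceil$ for $i\ge0$. Only boundedly many $m_i$ are at most $L$. Apply Lemma 1 to each of them with $\rho=\alpha^2$. Writing $v=\Phi^\top y$ and using $(a+b)^2\le(1+\alpha)a^2+(1+1/\alpha)b^2$, we obtain
$$\tfrac12\|v\|_{[m_i]}^2\le(1+2\alpha)m_i\log(8L/m_i)+\alpha^3T.$$
The sets of rank at most $m_0$ have zero cost, and together they contribute $O(\alpha T)$. If the rank of $S$ lies in $(m_i,m_{i+1}]$, then $v_S^2\le\|v\|_{[m_i]}^2/m_i$ and $c_y(S)\le(i+1)\alpha\ell$. For large $\ell$ this gives
$$\tfrac12v_S^2+c_y(S)\le(1+2\alpha)\big(\ell-i\alpha\ell+\log(8/\alpha)\big)+\frac{\alpha^2T}s+(i+1)\alpha\ell\le(1+4\alpha)\ell+\frac{\alpha^2T}s.$$
The sum over $\mathcal A$ is thus at most $s\ell+O(\alpha T)$. □

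### A.2 A Gaussian comparison

For $f=\sum_S\hat f(S)\chi_S$ and a node set $A$, put
$$\partial_Af=\sum_{B\cap A=\emptyset}\hat f(A\cup B)\chi_B.$$
Besides the pointwise product, we use the bilinear product defined by $\chi_A\circ\chi_B=\chi_{A\cup B}$ for disjoint $A,B$, and $\chi_A\circ\chi_B=0$ otherwise. It is commutative, associative and graded by degree. For a node $v$,
$$\partial_v(f\circ g)=\partial_vf\circ g+f\circ\partial_vg-2x_v\circ\partial_vf\circ\partial_vg. \tag{8}$$

Let $\mathbf f=(f_1,\dots,f_R)^\top$ consist of polynomials of degree at most $P$, and let $W$ be a node set. Consider the $\circ$-algebra generated by $1$, the variables $x_v$ with $v\in W$, and the homogeneous components of all $\partial_Af_r$ with $\emptyset\ne A\subseteq W$. Let $\mathcal U_W$ be its subspace of elements of degree at most $P$. This space has the following properties.

- It increases with $W$ and contains the homogeneous components of its elements.
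- By (8), it is closed under $\partial_v$ for $v\in W$.
- Its dimension is bounded in terms of $|W|$, $R$ and $P$.
- It is determined by $W$ and by the terms of the $f_r$ that meet $W$.

**Lemma 3** *Given $R,K,M$ and $\varepsilon>0$, there are an integer $w$ and a constant $C_1$, the latter depending only on $P,R,K$, with the following property. Suppose that $\sum_r\|f_r\|^2\le K$, and let $G$ be a centered Gaussian vector with covariance $V=\mathbb E\,\mathbf f\mathbf f^\top$. Let $Q(z)=\frac12z^\top Hz+a_0$, where $H$ is symmetric, $\|H\|,|a_0|\le K$ and $\mathbb Ee^{Q(G)}\le1$.*

*Then there are a set $W$ with $|W|\le w$ and a function $\Lambda$, lying in the span of the pointwise products of two elements of $\mathcal U_W$, such that*
$$\mathbb E\Lambda\le0,\qquad\mathbb E\Lambda^2\le C_1,\qquad\mathbb E\exp\big(\min\{Q(\mathbf f)-\Lambda,M\}\big)\le1+\varepsilon.$$

*Proof* **Step 1: decomposition.** Fix $\eta\in(0,1)$, and let $\Pi_W$ be the orthogonal projection onto $\mathcal U_W$. Starting from $W=\emptyset$, add a set of at most $P$ nodes whenever this increases $\sum_r\|\Pi_Wf_r\|^2$ by more than $\eta^2$. The process stops with $|W|\le PK/\eta^2$. Put $\mathbf u=\Pi_W\mathbf f$, $\mathbf g=\mathbf f-\mathbf u$ and $\Sigma=\mathbb E\,\mathbf g\mathbf g^\top$. Then $\mathbb E\mathbf g=0$ and $V=\Sigma+\mathbb E\,\mathbf u\mathbf u^\top$.

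Fix $a,b\in\mathbb R^R$. For $\tau\in[0,1]$, set $g=a^\top\mathbf g$ and $z=\tau g+b^\top\mathbf u$. Denote their homogeneous components by $g_q$ and $z_q$. In Steps 1–3, constants depend only on $a,b,P,R,K$. For $1\le|A|\le P$, the stopping rule and the closure properties give
$$|\langle g_q,p\rangle|\le C\eta\|p\|\ \text{ for }p\in\mathcal U_{W\cup A},\qquad\qquad\partial_Ag_q,\ \partial_Az_q\in\mathcal U_{W\cup A}. \tag{9}$$
In particular, $\|\partial_vg_q\|^2=\langle g_q,x_v\circ\partial_vg_q\rangle\le C\eta\|\partial_vg_q\|$, so
$$\max_v\|\partial_vg_q\|\le C\eta. \tag{10}$$

**Step 2: contractions.** For $1\le j<q$, let $X$ be the matrix with entries $\hat g_q(A\cup B)$, indexed by $|A|=j$ and $|B|=q-j$. Entries with $A\cap B\neq\emptyset$ vanish by homogeneity. Direct expansion gives
$$(XX^\top X)_{A,B}=\langle g_q,\partial_Ag_q\circ\partial_Bg_q\rangle.$$
The product on the right lies in $\mathcal U_{W\cup A\cup B}$. By Cauchy–Schwarz, its norm is at most $2^{P/2}\|\partial_Ag_q\|\|\partial_Bg_q\|$. Apply (9) and sum the squares, using $\sum_A\|\partial_Ag_q\|^2\le2^P\|g_q\|^2$. This yields
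$$\|X\|^3\le\|XX^\top X\|_F\le C\eta. \tag{11}$$

Now put
$$\Gamma(g_q,z_{q'})=\sum_v\partial_vg_q\,\partial_vz_{q'}=\sum_{S,S'}|S\cap S'|\,\hat g_q(S)\hat z_{q'}(S')\chi_{S\triangle S'}.$$
The terms with $|S\cap S'|=j\ge1$ add up to
$$j\sum\langle\partial_Bg_q,\partial_{B'}z_{q'}\rangle\chi_{B\cup B'},$$
where the sum is over disjoint $B,B'$ of sizes $q-j$ and $q'-j$. The squared norm of this function is at most $C\sum_{B,B'}\langle\partial_Bg_q,\partial_{B'}z_{q'}\rangle^2$. There are three cases.

- If $j<q$, this bound is at most $C\|X\|^2\sum_{B'}\|\partial_{B'}z_{q'}\|^2\le C\eta^{2/3}$, by (11).
- If $j=q<q'$, then $B=\emptyset\ne B'$, and the bound is at most $C\eta^2$, by (9).
- If $j=q=q'$, the function is the constant $q\langle g_q,z_q\rangle$.

Summing over $j$ and $q'$, we get
$$\|\Gamma(g_q,z)-q\langle g_q,z\rangle\|\le C\eta^{1/3}. \tag{12}$$

**Step 3: characteristic functions.** Flipping $x_v$ changes $z$ by $-2x_v\partial_vz$. Hence $|\partial_ve^{\mathrm iz}-\mathrm ie^{\mathrm iz}\partial_vz|\le(\partial_vz)^2$. By (2) and (10),
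$$\sum_v\mathbb E\big[|\partial_vg_q|(\partial_vz)^2\big]\le C\eta\sum_v\|\partial_vz\|^2\le C\eta.$$
Let $\varphi(\tau)=\mathbb Ee^{\mathrm iz}$. Using $qg_q=\sum_vx_v\partial_vg_q$, then (12), and finally $\langle g,z\rangle=\tau\|g\|^2$, we obtain
$$\varphi'(\tau)=\mathrm i\sum_{q=1}^P\frac1q\sum_v\mathbb E[\partial_vg_q\,\partial_ve^{\mathrm iz}]=-\tau\|g\|^2\varphi(\tau)+O(\eta^{1/3}).$$
Integration gives
$$\mathbb Ee^{\mathrm i(a^\top\mathbf g+b^\top\mathbf u)}=e^{-a^\top\Sigma a/2}\,\mathbb Ee^{\mathrm ib^\top\mathbf u}+O(\eta^{1/3}). \tag{13}$$

**Step 4: the function $\Lambda$.** The hypothesis on $Q$ says that $I-V^{1/2}HV^{1/2}$ is positive definite with determinant at least $e^{2a_0}$. Its eigenvalues are at most $1+K^2$, so they are at least some $c=c(R,K)\in(0,1]$. Since $\Sigma\preceq V$, the matrix $\Sigma^{1/2}$ equals $V^{1/2}$ times a contraction. Therefore $D:=I-\Sigma^{1/2}H\Sigma^{1/2}\succeq cI$.

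For $G_1\sim\mathcal N(0,\Sigma)$ and $u\in\mathbb R^R$, define
$$\Psi(u)=\log\mathbb Ee^{Q(G_1+u)}=Q(u)+\tfrac12u^\top H\Sigma^{1/2}D^{-1}\Sigma^{1/2}Hu-\tfrac12\log\det D.$$
This is a quadratic form plus a constant, with coefficients bounded in terms of $R$ and $K$. Set $\Lambda=\Psi(\mathbf u)$. It lies in the required span, and $\mathbb E\Lambda^2\le C_1$ by (2). Let $G_2\sim\mathcal N(0,\mathbb E\,\mathbf u\mathbf u^\top)$ be independent of $G_1$. Matching second moments and applying Jensen's inequality gives
$$\mathbb E\Lambda=\mathbb E\Psi(G_2)\le\log\mathbb Ee^{Q(G_1+G_2)}\le0.$$

Suppose that the last inequality of the lemma failed along a sequence of instances with $\eta\to0$. The laws of $(\mathbf g,\mathbf u)$ are tight. Pass to a subsequence along which these laws, $Q$ and $\Sigma$ converge; then $\Psi$ converges too. By (13), the limiting pair $(\mathbf g_\infty,\mathbf u_\infty)$ has independent parts, with $\mathbf g_\infty\sim\mathcal N(0,\Sigma)$. The truncated exponentials are bounded and continuous, and they converge locally uniformly. Their expectations therefore tend to a number at most
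$$\mathbb Ee^{Q(\mathbf g_\infty+\mathbf u_\infty)-\Psi(\mathbf u_\infty)}=1,$$
a contradiction. So one sufficiently small $\eta$ works for all instances. □

### A.3 Bounds on the sparse spectrum

Fix $\beta<1$. The function $b(z)=\beta/(1-\beta z)$ is bounded and nondecreasing on $[0,1]$, and $\int_0^1b=-\log(1-\beta)$.

For $\zeta,\tau>0$ and an integer $n$, let $\mathcal H(\zeta,n,\tau)$ be the set of pairs $(h,J)$ such that:

- $h$ has entries in $(\zeta/\sqrt s)\mathbb Z$, with $\|h\|\le1$ and $\|h\|_0\le s$;
- $J$ is a set of at most $n$ nodes, called hubs;
- each node outside $J$ belongs to at most $\tau s$ sets in the support of $h$.

A given support carries $e^{O(s)}$ such vectors, because they correspond to integer vectors of $\ell_1$ norm at most $s/\zeta$. There are $e^{o(T)}$ choices of $J$. Hence $|\mathcal H|\le e^{s\ell+o(T)}$.

**Proposition 1** *For fixed $\beta,\zeta,n$ and $\varepsilon>0$, there is $\tau>0$ such that, w.h.p., all $(h,J)\in\mathcal H(\zeta,n,\tau)$ satisfy*
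$$\beta\|\Phi h\|^2\le2s\ell+T\int_{1-\|h\|^2}^1b(z)\,dz+\varepsilon T.$$

*Proof* Constants denoted by $C$ depend only on $\beta,n,P,K_0$.

**Step 1: groups and levels.** Partition the support of $h$ into groups according to the value of $S\setminus J$. The *level* of $S$ is the size of its group, which is at most $R=2^n$. Let $f_r$ be the part of $f_h$ of level $r$. Put
$$\theta_r=\|f_r\|^2,\qquad V_r(x_J)=\mathbb E[f_r^2\mid x_J].$$
Given $x_J$, each group reduces to a single monomial, and different groups give different monomials. So the $f_r$ are conditionally orthogonal. Cauchy–Schwarz within each group gives
$$V_r\le r\theta_r,\qquad\mathbb EV_r=\theta_r. \tag{14}$$
Define
$$\Theta_r=1-\sum_{j\ge r}\theta_j,\qquad\beta_r=b(\Theta_r),\qquad\omega_r=\int_0^1b(\Theta_r+z\theta_r)\,dz,\qquad F_r=\sum_{j\ge r}f_j,$$
and
$$Z_r=\frac{\beta_rF_r^2-\beta_{r+1}F_{r+1}^2-\omega_rV_r}{2r},\qquad Y_k=\sum_{r=k}^RZ_r,\qquad\Omega=\sum_{r=1}^R\omega_rV_r.$$
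Since $\sum_kY_k=\sum_rrZ_r$ telescopes and $\beta_1\ge\beta$,
$$\beta f_h^2\le\Omega+2\sum_{k=1}^RY_k,\qquad|\Omega|\le C,\qquad\mathbb E\Omega=\int_{1-\|h\|^2}^1b. \tag{15}$$
The function $Y_k$ depends only on $J$, $k$ and the restriction $h^{\ge k}$ of $h$ to levels at least $k$.

**Step 2: Gaussian comparison.** Fix $x_J=\xi$. Let $G_r\sim\mathcal N(0,V_r)$ be independent, and write $v=V_r/r$. For real $u$, a Gaussian integral gives
$$2r\log\mathbb Ee^{\beta_r(u+G_r)^2/(2r)}=b(\Theta_r+v)u^2+V_r\int_0^1b(\Theta_r+zv)\,dz\le\beta_{r+1}u^2+\omega_rV_r.$$
The inequality uses $v\le\theta_r$, from (14), and the monotonicity of $b$. Integrating $G_k,G_{k+1},\dots$ in turn shows that $\mathbb Ee^{Y_k}\le1$ when each $f_r$ is replaced by $G_r$. Thus Lemma 3 applies to $(f_k,\dots,f_R)$, viewed as polynomials in the nodes outside $J$, with $K\le C$.

Let $\gamma>0$ be small. In particular, require $\gamma+3\gamma\log(4/\gamma)<\sqrt\gamma$, and require $\gamma\le\gamma_0$ for the constant of Lemma 2 with accuracy $\varepsilon/4$. Let $M$ be large, to be fixed in Step 3.

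Apply Lemma 3 with accuracy $\gamma$ for every $\xi$, making each choice a function of $(J,k,h^{\ge k},\xi)$ only. Combining the results over $\xi$ gives node sets $W_\xi\subseteq[N]\setminus J$ of size at most $w$, and a function $\Lambda_k$, such that
$$\mathbb E\Lambda_k\le0,\qquad\mathbb E\Lambda_k^2\le C,\qquad\mathbb Ee^{\Delta_k}\le e^\gamma,\quad\text{where }\Delta_k=\min\{Y_k-\Lambda_k,M\}. \tag{16}$$
These functions do not depend on the sample, and $w$ does not depend on $\tau$.

**Step 3: few rows are exceptional.** Let $I(h,J)$ be the set of times $t$ at which $Y_k-\Lambda_k>M$ or $\Lambda_k>M$ for some $k$. By Markov's inequality, each time is exceptional with probability at most $C/M$. Hence
$$\Pr(|I(h,J)|>\gamma T)\le2^T(C/M)^{\gamma T}.$$
Fix $M$ so that this is at most $e^{-(K_0+1)T}$. Then, w.h.p., $|I(h,J)|\le\gamma T$ for all pairs.

**Step 4: a weighted union bound.** Let $\operatorname{cost}_k(h,y)$ be the sum, over the groups of size at least $k$, of the smallest value of $c_y$ in the group. A group of size $r$ is counted for exactly $r$ values of $k$. Therefore
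$$\sum_{k=1}^R\operatorname{cost}_k(h,y)\le\sum_{S\in\operatorname{supp}h}c_y(S). \tag{17}$$
We claim that, w.h.p.,
$$\sum_{t\notin I}\Delta_k(x(t))\le\operatorname{cost}_k(h,y)+\sqrt\gamma\,T \tag{18}$$
for all $(h,J)$, all $k$, all $I\subseteq[T]$ with $|I|\le\gamma T$, and all $y\in\bigcup_{j\ge0}\mathcal Y_j$ supported in $I$.

Fix $J,k,I,y$ and condition on the rows in $I$. This fixes $c_y$. For each $h^{\ge k}$, (16) bounds the probability that (18) fails by $\exp((\gamma-\sqrt\gamma)T-\operatorname{cost}_k(h,y))$.

The vector $h^{\ge k}$ is specified by one cheapest member of each group, by at most $2^R$ choices per group for its other members, and by its coefficients. So (7) gives
$$\sum_{h^{\ge k}}e^{-\operatorname{cost}_k(h,y)}\le e^{O(s)+o(T)}=e^{o(T)}.$$
By (4), there are at most $\exp(3\gamma\log(4/\gamma)T+o(T))$ choices of $(J,k,I,y)$. The condition on $\gamma$ proves the claim.

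**Step 5: the structured terms.** Let $\bar\Lambda_k$ be $\Lambda_k$ clipped to $[-\gamma^{-1/2},M]$. By (16),
$$\mathbb E\bar\Lambda_k\le\mathbb E\Lambda_k+\sqrt\gamma\,\mathbb E\Lambda_k^2\le C\sqrt\gamma.$$
The function $\Lambda_k$ lies in a linear space of dimension at most a constant $d$ that is independent of $\tau$. This space is determined by $J$, $k$, the sets $W_\xi$, and the entries of $h$ on sets meeting $\bigcup_\xi W_\xi$. Indeed, if one member of a group meets this union then all members do, so these entries also determine their own levels.

At most $Rw\tau s$ of these entries are nonzero. The number of spaces that can occur is therefore at most $\exp(Rw\tau s\ell+o(T))$.

We use the uniform law of large numbers for classes of finite pseudo-dimension [25]. If the functions of a $d$-dimensional linear space are clipped to a fixed interval, then all their empirical means are within $\sqrt\gamma$ of their expectations, except with probability $C'e^{-c'T}$. Here $C',c'>0$ depend only on $d$, the interval and $\gamma$. Choose $\tau$ with $Rw\tau K_0<c'/2$. A union bound then gives, w.h.p. and for all $(h,J)$ and $k$,
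$$\sum_{t=1}^T\bar\Lambda_k(x(t))\le C\sqrt\gamma\,T,\qquad\sum_{t=1}^T\Omega(x(t))\le T\,\mathbb E\Omega+\sqrt\gamma\,T. \tag{19}$$
The second bound follows from Hoeffding's inequality for the frequencies of the patterns $x_J$, since there are only $e^{o(T)}$ sets $J$.

**Step 6: conclusion.** Work on the events of Steps 3–5 and Lemma 2. Fix $(h,J)$ and let $I=I(h,J)$. Normalize the restriction of $\Phi h$ to $I$ and round it toward zero to the grid $T^{-1/2}\mathbb Z^T$. Call the result $y$, taking $y=0$ if the restriction vanishes. Then
$$(1-\sqrt\gamma)\Big(\sum_{t\in I}f_h(x(t))^2\Big)^{1/2}\le\langle y,\Phi h\rangle\le\Big(\sum_{S\in\operatorname{supp}h}(\Phi^\top y)_S^2\Big)^{1/2}.$$
We may assume $\varepsilon\le1$, so the last sum is at most $CT$ by Lemma 2. Since $\beta<1$,
$$\beta\sum_{t\in I}f_h(x(t))^2\le\sum_{S\in\operatorname{supp}h}(\Phi^\top y)_S^2+C\sqrt\gamma\,T. \tag{20}$$
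At times outside $I$, we have $Y_k\le\Delta_k+\bar\Lambda_k$. Deleting the times in $I$ raises the sums in (19) by at most $C\sqrt\gamma\,T$. Thus (15), (17) and (18) give
$$\beta\sum_{t\notin I}f_h(x(t))^2\le T\,\mathbb E\Omega+2\sum_{S\in\operatorname{supp}h}c_y(S)+C\sqrt\gamma\,T. \tag{21}$$
Adding (20) and (21) and applying Lemma 2, we obtain
$$\beta\|\Phi h\|^2\le T\,\mathbb E\Omega+2s\ell+(\varepsilon/2+C\sqrt\gamma)T.$$
This proves the proposition if $\gamma$ was chosen small enough. The parameters are chosen in the order $\gamma,M,w,\tau$. □

**Proposition 2** *Under the hypotheses of Theorem 1, for every $\varepsilon>0$, w.h.p.,*
$$\lambda_-(\kappa)-\varepsilon\le\lambda_{\min}(s)\le\lambda_{\max}(s)\le\lambda_+(\kappa)+\varepsilon.$$

*Proof* Fix $\beta<1$ and $\zeta\in(0,1/8]$, and let $K=\lceil P/\zeta^2\rceil$. Set $\tau_0=1$. For $0\le i<K$, put $n_i=\lceil P/\tau_i\rceil$, and choose $\tau_{i+1}<\tau_i$ so that Proposition 1 holds for $\mathcal H(\zeta,n_i,\tau_{i+1})$ with accuracy $\zeta$.

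Let $h\in\mathcal S_s$. The degree of a node is the number of sets in the support of $h$ that contain it. Each such set meets at most $P$ of the $K$ degree bands $(\tau_{i+1}s,\tau_is]$. Hence, for some $i$, the sets meeting the $i$th band carry squared coefficient mass at most $\zeta^2$.

Delete those coefficients and round the others toward zero to $(\zeta/\sqrt s)\mathbb Z$, obtaining $h'$. Let $J$ be the set of nodes of degree greater than $\tau_is$. Then $(h',J)\in\mathcal H(\zeta,n_i,\tau_{i+1})$. Moreover, $h-h'$ is $s$-sparse with norm at most $2\zeta$. So $\|h'\|^2\ge1-4\zeta$, and $\|\Phi h\|^2$ differs from $\|\Phi h'\|^2$ by at most $4\zeta T\lambda_{\max}(s)$. Therefore, w.h.p., all $h\in\mathcal S_s$ satisfy
$$\beta\frac{\|\Phi h\|^2}T\le\frac{2s\ell}T-\log(1-\beta)+C_\beta\zeta+4|\beta|\zeta\lambda_{\max}(s).$$
Taking $\beta=1/2$ and $\zeta=1/8$ shows that $\lambda_{\max}(s)$ is bounded by a constant w.h.p. As $\zeta$ is arbitrary, it follows that for every fixed $\beta<1$,
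$$\max_{h\in\mathcal S_s}\beta\|\Phi h\|^2/T\le\kappa-\log(1-\beta)+o_{\Pr}(1).$$
If $\kappa>0$, choose $\beta=1-1/\lambda_\pm(\kappa)$. Then $\kappa-\log(1-\beta)=\beta\lambda_\pm(\kappa)$, and division by $\beta$ gives the two bounds. If $\kappa=0$, divide by $\beta$ and let it tend to zero from each side. □

### A.4 Selecting correlated columns

**Lemma 4** *Fix $\alpha,c,K>0$. Let $\mathcal G$ be a family of distinct nonempty sets of size at most $P$, with $cL\le|\mathcal G|\le L$. Let $y\in\mathbb R^T$ be deterministic, with $\|y\|=1$ and $\|y\|_4^4\le K/T$. Using only the columns indexed by $\mathcal G$ and independent randomness, one can choose $\mathcal A\subseteq\mathcal G$ so that $z=\sum_{S\in\mathcal A}\phi^S$ satisfies*
$$|\mathcal A|=(1+o_{\Pr}(1))\alpha s,\qquad\langle y,z\rangle=(1+o_{\Pr}(1))\alpha s\sqrt{2\ell},\qquad\mathbb E\|z\|_4^4=O(s^2T).$$
*These estimates are uniform in $y$.*

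*Proof* Put $\nu=\sqrt{2\ell}$ and $p=\alpha s/|\mathcal G|=e^{-\ell+O(1)}$. Each $Z_S=\langle y,\phi^S\rangle$ has the law of the same Rademacher sum $Z$. For fixed real $a$,
$$\log\mathbb Ee^{a\nu Z}=\sum_t\log\cosh(a\nu y_t)=\tfrac12a^2\nu^2+O(\ell^2/T)=\big(\tfrac12a^2+o(1)\big)\nu^2.$$
The Gärtner–Ellis theorem [26, Theorem 2.3.6] therefore gives $\Pr(Z\ge a\nu)=e^{-(a^2+o(1))\ell}$ for $a>0$.

Let $\pi(u)=\min\{1,e^{2\nu(u-u_0)}\}$, with $u_0$ chosen so that $\mathbb E\pi(Z)=p$. Since $\Pr(Z\ge u_0)\le p$, we have $u_0\ge(1-o(1))\nu$. Include each $S$ in $\mathcal A$ with probability $\pi(Z_S)$, using independent coins. The columns are pairwise independent, so Chebyshev's inequality gives the first assertion.

For fixed $\varepsilon\in(0,1)$, the bound $\mathbb Ee^{\nu Z}\le e^{\nu^2/2}$ gives
$$\mathbb E[\pi(Z);\,Z\le(1-\varepsilon)\nu]\le e^{\nu^2/2+(1-\varepsilon)\nu^2-2\nu u_0}=o(p).$$
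Hoeffding's inequality gives $\Pr(Z\ge(1+\varepsilon)\nu)=o(p)$. Together with Cauchy–Schwarz, it also gives $\mathbb E[1+|Z|/\nu;\,|Z|>2\nu]=o(p)$. Hence $\mathbb E[\pi(Z)|Z/\nu-1|]=o(p)$. The second assertion follows from Markov's inequality.

For the third, fix $t$ and write $z_t=\sum_S\xi_S$, where $\xi_S=\mathbf 1_{S\in\mathcal A}\,\chi_S(x(t))$. Since $\log\pi$ is $2\nu$-Lipschitz, averaging over the $t$th sign gives $|\mathbb E\xi_S|\le p\tanh(2\nu|y_t|)$. Thus
$$\sum_t(\mathbb Ez_t)^4=O(s^4\ell^2/T)=O(s^2T).$$

It remains to bound $\mathbb E(z_t-\mathbb Ez_t)^4$. Expand it over quadruples of sets, viewed as vectors over $\mathbb F_2$. A term vanishes if one set lies outside the span of the other three, because its column is then independent of theirs.

Quadruples of rank one contribute $O(|\mathcal G|p)$. There are $O(|\mathcal G|^2)$ quadruples of rank two. A contributing quadruple of rank three has empty symmetric difference, and the number of these is at most $\mathbb E(\sum_{S\in\mathcal G}\chi_S)^4\le9^P|\mathcal G|^2$, by (2). Each term of rank at least two is a product of bounded factors, two of which are independent and have $L^1$ norm at most $2p$. Such a term is $O(p^2)$. The centered fourth moment is therefore $O(s^2)$.

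The argument applies to every sequence of admissible vectors $y$, which gives the uniformity. □

### A.5 Proof of Theorem 1

Proposition 2 settles the case $\kappa=0$. Let $\kappa>0$, and fix $\lambda\ne1$ with $\psi(\lambda)<\kappa$. We construct $h\in\mathcal S_s$ with $\|\Phi h\|^2/T$ close to $\lambda$. Let $K$ be a large fixed integer.

**Independent blocks.** Put $\tau=(8PK^{2P+1})^{-1}$. For a node set $A$, let $L_A$ be the number of members of $\mathcal F$ that contain $A$. Choose $A$ maximal under inclusion subject to $L_A\ge\tau^{|A|}L$. In the family $\{S\setminus A:A\subseteq S\in\mathcal F\}$, each node then lies in at most $\tau L_A$ sets.

Color the nodes independently and uniformly with $K$ colors. The number of sets in this family whose nodes all have a given color has mean at least $K^{-P}L_A$ and variance at most $P\tau L_A^2$. By Chebyshev's inequality, some coloring makes all $K$ counts at least $K^{-P}L_A/2$.

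Discarding the empty set, we obtain families $\mathcal G_0,\dots,\mathcal G_{K-1}$ on disjoint node sets, each of size at least $c(K,P)L$. Restoring $A$ multiplies row $t$ by $\chi_A(x(t))$ and changes no norm. We may therefore build $\Phi h$ from the columns of these independent blocks.

**The greedy construction.** Put
$$q(t)=t+(\lambda-1)t^2,\qquad t_j=\frac jK,\qquad\alpha_j=\frac{(\lambda-1)^2t_j^2}{\kappa Kq(t_j)}\quad(1\le j<K).$$
Since $q(t)\ge\min\{1,\lambda\}\,t$ on $[0,1]$, we have $\alpha_j=O(1/K)$. As $K\to\infty$,
$$\sum_j\alpha_j\to\frac1\kappa\int_0^1\frac{(\lambda-1)^2t}{1+(\lambda-1)t}\,dt=\frac{\psi(\lambda)}\kappa<1. \tag{22}$$
Let $u_1$ be $K^{-1/2}$ times one column from $\mathcal G_0$. Given $u_j$, apply Lemma 4, conditionally on the earlier blocks and coins, to $\mathcal G_j$ with $\alpha=\alpha_j$ and $y=\operatorname{sign}(\lambda-1)\,u_j/\|u_j\|$. With the resulting vector $z_j$, set
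$$u_{j+1}=u_j+(K\alpha_js)^{-1/2}z_j.$$
Write $\hat q_j=\|u_j\|^2/T$ and $e_j=|\hat q_j-q(t_j)|$.

Suppose inductively that $\|u_j\|_4^4=O_{\Pr}(T)$ and that $\hat q_j\ge q(t_j)/2$ w.h.p. Both hold for $j=1$. Then $T\|y\|_4^4$ is bounded in probability, so Lemma 4 applies and gives $\|u_{j+1}\|_4^4=O_{\Pr}(T)$.

Apply Proposition 2 with sparsity $\lceil2\alpha_js\rceil$, for which the limiting parameter is $2\alpha_j\kappa=O(1/K)$. It shows that $\|z_j\|^2/(\alpha_jsT)$ is w.h.p. within $\varepsilon_K$ of one, where $\varepsilon_K\to0$ as $K\to\infty$, uniformly in $j$. Expanding the square and using Lemma 4, we get
$$\Big|\hat q_{j+1}-\hat q_j-\frac1K-\frac{2(\lambda-1)t_j}K\sqrt{\frac{\hat q_j}{q(t_j)}}\Big|\le\frac{\varepsilon_K}K+o_{\Pr}(1).$$
On the other hand,
$$q(t_{j+1})-q(t_j)=\frac{1+2(\lambda-1)t_j}K+\frac{\lambda-1}{K^2}.$$
After enlarging $\varepsilon_K$ by $|\lambda-1|/K$, we obtain
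$$e_1\le\varepsilon_K/K,\qquad e_{j+1}\le(1+C/K)e_j+\varepsilon_K/K+o_{\Pr}(1),$$
where $C$ depends only on $\lambda$. Hence $e_{j+1}\le e^C\varepsilon_Kt_{j+1}+o_{\Pr}(1)$, which closes the induction for large $K$.

By (22), the coefficient vector of $u_K$ is $s$-sparse w.h.p. Each block contributes $1/K+o_{\Pr}(1)$ to its squared norm, so that norm tends to one. Finally, $q(1)=\lambda$ gives $|\hat q_K-\lambda|\le e^C\varepsilon_K+o_{\Pr}(1)$.

Let $K\to\infty$, and then let $\lambda$ approach $\lambda_+(\kappa)$ or $\lambda_-(\kappa)$. With Proposition 2, this proves the first two limits. The third follows because $\psi(1-a)\ge\psi(1+a)$ for $0\le a<1$, so that $\lambda_+-1\ge1-\lambda_-$. □

### A.6 Proof of Theorem 2

(i) We have $\delta_s=\sup_{h\in\mathcal S_s}|T^{-1}\sum_t(f_h(x(t))^2-1)|$. The summands are centered, bounded by $s$, and have variance at most $s$. With $\mu=\mathbb E\delta_s$, Talagrand's inequality for bounded empirical processes [27] gives absolute constants $C,c>0$ such that, for all $a>0$,
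$$\Pr(|\delta_s-\mu|\ge a)\le C\exp\Big(-\frac{c\,a^2T}{s(1+\mu+a)}\Big). \tag{23}$$
Let $\delta'\in(0,\delta)$ solve $\psi(1+\delta')=\psi(1+\delta)/(1+\varepsilon)$. Consider any sequence with $s\to\infty$, $L/s\to\infty$ and $T\ge(1+\varepsilon)T_*$. Theorem 1, applied along subsequences, gives $\delta_s\le\delta'+o_{\Pr}(1)$. Since $T/s\to\infty$, (23) gives $|\delta_s-\mu|/(1+\mu)\to0$ in probability. Hence $\limsup\mu\le\delta'$.

It follows that, for $C_0$ large, $\mu\le(\delta+\delta')/2$ in every instance covered by (i). Apply (23) with $a=(\delta-\delta')/2$. The factor $C$ is absorbed by enlarging $C_0$, because $T/s\ge2\log C_0/\psi(1+\delta)$.

(ii) It suffices to show that $\lambda_{\max}(s)>1+\delta$ w.h.p. along every sequence with $s\to\infty$, $L/s\to\infty$ and $T\le(1-\varepsilon)T_*$. Passing to subsequences leaves two cases.

Suppose that $T/\log L\to\infty$. Put $\kappa=\psi(1+\delta)/(1-\varepsilon)$, and let $s'$ be the least positive integer with $2s'\log(L/s')\ge\kappa T$. Then $s'\le s$, $s'\to\infty$ and $2s'\log(L/s')/T\to\kappa$. By Theorem 1, $\lambda_{\max}(s)\ge\lambda_{\max}(s')\to\lambda_+(\kappa)>1+\delta$.

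Suppose instead that $T=O(\log L)$. By the pigeonhole principle, at least $\sqrt L$ columns agree in their first $T'=\min\{T,\lfloor\frac12\log_2L\rfloor\}$ entries. Equal weights on $m=\min\{s,\lfloor\sqrt L\rfloor\}$ of them give $\lambda_{\max}(s)\ge mT'/T\to\infty$. □

## References

1. Q. Yang, M. Coutino, G. Leus, G.B. Giannakis, Autoregressive graph Volterra models and applications. EURASIP J. Adv. Signal Process. (2023). doi:10.1186/s13634-022-00960-6
2. B. Nazer, R.D. Nowak, Sparse interactions: identifying high-dimensional multilinear systems via compressed sensing, in *Proc. Allerton Conf.*, pp. 1589–1596 (2010)
3. V. Kekatos, G.B. Giannakis, Sparse Volterra and polynomial regression models: recoverability and estimation. IEEE Trans. Signal Process. **59**(12), 5907–5920 (2011)
4. M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements. Commun. Pure Appl. Math. **61**, 1025–1045 (2008)
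5. I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, in *Geometric Aspects of Functional Analysis* (Springer, 2017)
6. S. Brugiapaglia, S. Dirksen, H.C. Jung, H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. Appl. Comput. Harmon. Anal. **53**, 231–269 (2021)
7. W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568 (2026)
8. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, in *Proc. FOCS* (2019)
9. G. Lecué, S. Mendelson, Sparse recovery under weak moment assumptions. J. Eur. Math. Soc. **19**, 881–904 (2017)
10. S. Dirksen, G. Lecué, H. Rauhut, On the gap between RIP-properties and sparse recovery conditions. arXiv:1504.05073 (2015)
11. J.D. Blanchard, C. Cartis, J. Tanner, Compressed sensing: how sharp is the restricted isometry property? SIAM Rev. **53**(1), 105–125 (2011)
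12. B. Bah, J. Tanner, Bounds of restricted isometry constants in extreme asymptotics: formulae for Gaussian matrices. arXiv:1207.4883 (2012)
13. T.T. Cai, T. Jiang, X. Li, Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. arXiv:1905.08757 (2019)
14. Z. Dong, T. Jiang, T. Pham, J. Yao, Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154 (2026)
15. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014)
16. R. Adamczak, A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. J. Am. Math. Soc. **23**, 535–561 (2010)
17. A. Beck, M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper. Res. Lett. **31**, 167–175 (2003)
18. A. Frieze, R. Kannan, Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)
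19. D.M. Kane, A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543 (2012)
20. A. De, R. Servedio, Efficient deterministic approximate counting for low-degree polynomial threshold functions. arXiv:1311.7178 (2013)
21. C. Jones, Regularity lemma for Gaussian polynomials. arXiv:2610.16180 (2026)
22. I. Nourdin, G. Peccati, G. Reinert, Stein's method and stochastic analysis of Rademacher functionals. Electron. J. Probab. **15**, 1703–1742 (2010)
23. D. Gamarnik, Q. Li, Finding a large submatrix of a Gaussian random matrix. Ann. Stat. **46**, 2511–2561 (2018)
24. T.T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory **60**(1), 122–132 (2014)
25. D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications. Inf. Comput. **100**, 78–150 (1992)
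26. A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd edn. (Springer, 1998)
27. M. Talagrand, New concentration inequalities in product spaces. Invent. Math. **126**, 505–563 (1996)
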